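# Closed convex sets whose truncations have polynomial volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unbounded closed convex set $F\subset\mathbb R^n$, with interior points and without lines, is called polynomially integrable when, in each direction, the volume of its compact truncations (intersections with closed halfspaces) is a polynomial function of their height. Motzkin decomposable sets behave in this way from some height on. We prove that if the boundary of a polynomially integrable set is smooth and positively curved near one point, then it lies in an algebraic hypersurface of degree at most $2^{n-1}$. For every odd $n\ge3$ this degree is attained by a set with analytic, positively curved boundary. This disproves a conjecture of Agranovsky, according to which only quadrics can occur. In $\mathbb R^3$ we determine all polynomially integrable sets, with no regularity assumption: they are the translates of cones and the sets whose boundary is smooth, positively curved, and contained in a quadric or in a Steiner quartic surface. The degree bound and the classification also have local versions.

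*Key words:* closed convex sets, truncations, Motzkin decomposition, polynomial integrability, Steiner surface

## 1 Introduction

A *truncation* of a closed convex set $F\subset\mathbb R^n$ is its intersection with a closed halfspace, and a *slice* is its intersection with a hyperplane. The set $F$ is *Motzkin decomposable* if it is the sum of a compact convex set and a closed convex cone. Goberna, Iusem, Martínez-Legaz and Todorov [10] characterized these sets through the shape of their truncations (see [9] and [14] for later developments). Their characterization has a metric consequence. For an unbounded Motzkin decomposable set without lines, the volume of a compact truncation is a polynomial in its height once the height is large (Proposition 1). This paper deals with the unbounded sets for which the volume is a polynomial at all heights. We call them *polynomially integrable*.

For bounded sets the problem is classical. Archimedes showed that the volume of a spherical cap is a polynomial in its height. Newton showed that the area cut from a smooth plane oval is never an algebraic function of the cutting line. Arnold [3] asked for the situation in higher dimensions. Vassiliev extended Newton's theorem to all even dimensions [16], and found nonconvex tubes around spheres with algebraic volume functions in odd dimensions [17]. The polynomial version of the problem was introduced by Agranovsky [1]. It was solved by Koldobsky, Merkurjev and Yaskin [11]: a $C^\infty$ convex body whose cap volumes are polynomial in the height is an ellipsoid of odd dimension.

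Paraboloids and two-sheeted hyperboloids in odd dimension also have polynomial cap volumes. Agranovsky [2] conjectured that quadrics are the only smooth strictly convex hypersurfaces, closed or not, whose small caps have polynomial volume, and he confirmed this under an additional hypothesis. We consider two questions:

i) Is a polynomially integrable set with smooth, positively curved boundary necessarily bounded by a quadric?

ii) If not, which boundaries can occur?

The answer to the first question is negative in every odd dimension $n\ge3$. By Theorem 8, the set
$$\Big\{x\in\mathbb R^n_+:\ \big(\sqrt{x_1}+\dots+\sqrt{x_n}\big)^2-(n-1)(x_1+\dots+x_n)\ge1\Big\}\tag{1}$$
is polynomially integrable, and its boundary is analytic, positively curved and of degree $2^{n-1}$. It arises, by a projective transformation, from a truncation of the $n$-dimensional version of [10, Example 13].

Concerning the second question, no larger degree is possible. If the boundary is smooth and positively curved near a single point, then polynomial integrability forces it to be algebraic, of degree at most $2^{n-1}$ (Theorem 5). In $\mathbb R^3$ we give a complete answer, both locally (Theorem 12) and globally (Theorem 15): apart from cones and quadrics, only Steiner surfaces occur. We do not obtain a classification for $n>3$.

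The paper is organized as follows. Section 2 passes from volumes of truncations to moments of slices. Section 3 proves the degree bound by comparing the degree of a Gram determinant with its order of vanishing. This comparison is in the spirit of the determinant method of Bombieri and Pila [6]; determinants of moments were applied to a related problem by Boman [5]. Section 4 constructs the examples. Section 5 treats $\mathbb R^3$. There we use the monodromy of vanishing cycles, as Arnold and Vassiliev did for Newton's problem (see [15]), together with the Kronecker–Castelnuovo theorem.

Throughout the paper, $F\subsetneq\mathbb R^n$ is closed and convex with nonempty interior, $n\ge3$, and $d:=n-1$. We write $x'y$ for the scalar product, $\operatorname{bd}F$ for the boundary, $0^+F$ for the recession cone, and $X^\circ:=\{y:x'y\ge0\ \forall x\in X\}$ for the dual cone. We put $H_{a,\alpha}:=\{x:a'x=\alpha\}$ and $H^-_{a,\alpha}:=\{x:a'x\le\alpha\}$, and $H^+_{a,\alpha}$ is the opposite closed halfspace. A point $p\in\operatorname{bd}F$ is *elliptic* if $\operatorname{bd}F$ is of class $C^\infty$ near $p$ and has positive Gauss curvature at $p$. Algebraic varieties are taken over $\mathbb C$.

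## 2 Volumes and moments of truncations

Let $\Omega:=\operatorname{int}(0^+F)^\circ\setminus\{0_n\}$. By [10, Theorem 12], $\Omega$ is the set of nonzero vectors $a$ for which all the truncations $F\cap H^-_{a,\alpha}$ are compact. It contains the inner normal at any elliptic point. For $a\in\Omega$ we define
$$h(a):=\min_{x\in F}a'x,\qquad V(a,\alpha):=\operatorname{vol}_n\big(F\cap H^-_{a,\alpha}\big).$$
The function $h$ is concave, hence continuous, on $\Omega$.

**Proposition 1** *If $F$ is unbounded, Motzkin decomposable and contains no lines, then for each $a\in\Omega$ the function $V(a,\cdot)$ is a polynomial on some interval $[\alpha_0,+\infty[$.*

**Proof:** By [10, Lemma 21], $F\cap H^+_{a,\alpha_0}=S+0^+F$ for some $\alpha_0$, where $S=F\cap H_{a,\alpha_0}$. For $r\ge0$ the slice at level $\alpha_0+r$ is therefore $S+rB$, with $B=0^+F\cap H_{a,1}$. Its $d$-dimensional volume is a polynomial in $r$ by Minkowski's theorem on mixed volumes [13, Section 5.1]. □

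**Definition 2** *(i) An unbounded set $F$ without lines is* polynomially integrable *if $V(a,\cdot)$ is a polynomial on $[h(a),+\infty[$ for every $a\in\Omega$.*

*(ii) Let $p$ be an elliptic point of $F$ with inner unit normal $a_0$. Then $F$ is* locally polynomially integrable at $p$ *if there are $m\in\mathbb N$ and $\varepsilon>0$ such that, for all $a$ near $a_0$, $V(a,\cdot)$ is a polynomial of degree at most $m$ on $[h(a),h(a)+\varepsilon[$.*

In case (i) the degree is at most $n$, because the truncations have diameter $O(\alpha)$. Hence (i) implies (ii) at every elliptic point. Condition (ii) depends only on the germ of $\operatorname{bd}F$ at $p$, and it persists at nearby points. If $m$ and $\varepsilon$ are allowed to depend on $a$, Baire's theorem still gives (ii) on a dense open subset of a neighbourhood of $p$.

Given a unit vector $a\in\Omega$, we call Cartesian coordinates $(s,t)\in\mathbb R^d\times\mathbb R$ *adapted to $a$* if $t=a'x-h(a)$ and the origin belongs to $F$. In such coordinates we write $K_t:=\{s:(s,t)\in F\}$.

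**Lemma 3** *Let $a_0\in\Omega$ be a unit vector and $0<\varepsilon\le+\infty$. Assume that, for all $a$ near $a_0$, $V(a,\cdot)$ is a polynomial of degree at most $m$ on $[h(a),h(a)+\varepsilon[$. Then the following statements hold:*

*(i) The coefficients of this polynomial are $C^\infty$ functions of $a$ near $a_0$.*

*(ii) In coordinates adapted to $a_0$, and for every multi-index $\beta$, the moment $\int_{K_t}s^\beta\,ds$ is a polynomial in $t\in\,]0,\varepsilon[$ of degree at most $m+|\beta|$.*

**Proof:** We work in adapted coordinates, so that $h(a_0)=0$. For $k\ge1$ let
$$W_k(a,\alpha):=\frac1{k!}\int_F\max\{\alpha-a'x,0\}^k\,dx,$$
and let $W_0:=V$. The function $W_k$ is of class $C^k$, and $\partial_\alpha^kW_k=V$. So $W_k(a,\cdot)$ is a polynomial of degree at most $m+k$ on $[h(a),h(a)+\varepsilon[$.

Fix distinct nodes $\alpha_0,\dots,\alpha_{m+k}\in\,]0,\varepsilon[$, with Lagrange polynomials $L_j$. For $a$ near $a_0$, this polynomial equals
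$$\sum_jW_k(a,\alpha_j)L_j(\alpha).$$
Its coefficients are thus of class $C^k$. Since $k$ is arbitrary and the same argument applies at all points near $a_0$, (i) follows.

Now fix $\alpha\in\,]0,\varepsilon[$, take $k=|\beta|$, and apply $\partial^\beta$ at $a_0$ with respect to the first $d$ components of $a$. We find that $\int_0^\alpha\int_{K_t}s^\beta\,ds\,dt$ is a polynomial in $\alpha$ of degree at most $m+|\beta|$. This gives (ii). □

## 3 Algebraicity of the boundary

**Lemma 4** *Let $F$ be locally polynomially integrable at an elliptic point $p$, and let $(s,t)$ be any coordinates adapted to the inner normal at $p$. Then some nonzero real polynomial $P(s,t)$, of degree at most $2^d$ in the variable $s_d$, vanishes on $\operatorname{bd}F$ near $p$.*

**Proof:** Near $p$ the boundary is a graph $t=f(s)$, and $f$ has a nondegenerate minimum at $0$. By the Morse lemma, there is a local $C^\infty$ diffeomorphism $\chi$ with $\chi(0)=0$ and $f(\chi(y))=\|y\|^2$. For small $t>0$ we define a measure $\mu_t$, with support $\operatorname{bd}K_t$, by
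$$\int g\,d\mu_t:=\frac{d}{dt}\int_{K_t}g\,ds=\frac{t^{d/2-1}}2\int_{S^{d-1}}g\big(\chi(\sqrt t\,\omega)\big)\,\big|\det D\chi(\sqrt t\,\omega)\big|\,d\omega.\tag{2}$$

Let $g_1,g_2,\dots$ be the monomials $s^\beta$ with $\beta_d\le2^d$, listed so that their degrees satisfy $b_1\le b_2\le\cdots$. For $M\in\mathbb N$ consider the Gram matrix
$$G(t):=\Big(\int g_ig_j\,d\mu_t\Big)_{i,j\le M}.$$
We will show that $\det G\equiv0$ when $M$ is large.

*The degree.* By Lemma 3, the $(i,j)$ entry of $G(t)$ is a polynomial of degree at most $m+b_i+b_j$. Hence $\det G$ is a polynomial, and
$$\deg\det G\le mM+2(b_1+\dots+b_M).\tag{3}$$

*The order at zero.* Let $e_1\le e_2\le\cdots$ be the degrees of an orthonormal basis of $L^2(S^{d-1})$ consisting of spherical harmonics. We claim that
$$\det G(t)=O\big(t^{\,e_1+\dots+e_M}\big)\quad\text{as }t\downarrow0.\tag{4}$$
Put $r=\sqrt t<1$ and $u_i(\omega):=g_i(\chi(r\omega))$. Since $d\ge2$, the weight in (2) is bounded. So $\det G(t)$ is at most a constant times the Gram determinant $\|u_1\wedge\dots\wedge u_M\|^2$, computed in $L^2(S^{d-1})$.

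Let $L:=e_M$, and let $T_r$ be the operator that multiplies the harmonics of degree $e$ by $r^{\min\{e,L\}}$. By Taylor's formula,
$$u_i=\sum_{j<L}r^jp_{ij}+O(r^L)$$
uniformly on the sphere, where $p_{ij}$ is a homogeneous polynomial of degree $j$. On the sphere, $p_{ij}$ contains only harmonics of degree at most $j$. Moreover, $\|T_r^{-1}\|=r^{-L}$. Therefore $T_r^{-1}u_i$ remains bounded as $r\downarrow0$.

The norm of the $M$-th exterior power of $T_r$ is the product of its $M$ largest eigenvalues, namely $r^{e_1+\dots+e_M}$. Thus $\|u_1\wedge\dots\wedge u_M\|=O(r^{e_1+\dots+e_M})$, which proves (4).

*Comparison.* As $N\to\infty$,
$$\#\{i:b_i\le N\}\sim\frac{(2^d+1)N^{d-1}}{(d-1)!},\qquad\#\{i:e_i\le N\}\sim\frac{2N^{d-1}}{(d-1)!}.$$
Consequently
$$\lim_{i\to\infty}\frac{e_i}{b_i}=\Big(\frac{2^d+1}2\Big)^{1/(d-1)}>2.$$
Since $b_i\to\infty$, the exponent in (4) exceeds the bound in (3) for large $M$. Then $\det G\equiv0$.

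The matrix $G$ therefore has a nonzero kernel vector $(c_1(t),\dots,c_M(t))$ with polynomial entries. The polynomial $P(s,t):=\sum_ic_i(t)g_i(s)$ is nonzero and satisfies $\int P(s,t)^2\,d\mu_t(s)=0$. So it vanishes on $\operatorname{bd}K_t\times\{t\}$ for all small $t>0$. □

**Theorem 5** *Let $p$ be an elliptic point of $F$.*

*(i) If $F$ is locally polynomially integrable at $p$, then $n$ is odd. Moreover, near $p$ the boundary of $F$ is analytic and lies in an irreducible algebraic hypersurface $Z$ of degree at most $2^{n-1}$.*

*(ii) If $F$ is polynomially integrable, then $Z$ contains the whole of $\operatorname{bd}F$.*

**Proof:** (i) The truncation of height $t$ at $p$ has volume asymptotic to $ct^{(n+1)/2}$, with $c>0$. So $n$ is odd.

By Lemma 4, the function $f$ describing the boundary satisfies a nontrivial polynomial equation. A continuous function on a ball with this property is semialgebraic, and $C^\infty$ semialgebraic functions are analytic [4, Proposition 8.1.8]. So the Zariski closure of the germ of $\operatorname{bd}F$ at $p$ is an irreducible hypersurface $Z=\{P_0=0\}$, with $P_0$ real and irreducible.

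The leading form of $P_0$ vanishes identically on only finitely many linear hyperplanes, and the Gauss map is open near $p$. We can thus choose a nearby boundary point, and a unit tangent vector at it, on which the leading form does not vanish. Apply Lemma 4 at that point, with this vector as the direction of the $s_d$-axis. The resulting polynomial $P$ is divisible by $P_0$, so
$$\deg P_0=\deg_{s_d}P_0\le\deg_{s_d}P\le2^d.$$

(ii) Take coordinates adapted to the normal at $p$, and fix $x_0\in\operatorname{int}F$. With $\nu$ denoting the outer unit normal, put
$$\Phi(\alpha):=\int_{\operatorname{bd}F\cap\{t<\alpha\}}P_0(x)^2\,(x-x_0)'\nu(x)\,dS(x).$$
By the divergence theorem, $\Phi(\alpha)$ is the integral of a polynomial over $F\cap\{t\le\alpha\}$ minus the integral of a polynomial over $F\cap\{t=\alpha\}$. By Lemma 3 with $\varepsilon=+\infty$, $\Phi$ is a polynomial on $]0,+\infty[$. It vanishes for small $\alpha$, hence for all $\alpha$. Since $(x-x_0)'\nu(x)>0$ almost everywhere, $P_0=0$ on $\operatorname{bd}F$. □

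The elliptic point cannot be dispensed with in (ii), because every pointed closed convex cone with interior points is polynomially integrable.

## 4 Quadratic parametrizations

Given real quadratic forms $Q_0,\dots,Q_n$ on $\mathbb R^n$, let
$$\varphi([y]):=\Big(\frac{Q_1(y)}{Q_0(y)},\dots,\frac{Q_n(y)}{Q_0(y)}\Big),\qquad[y]\in\mathbb P^d(\mathbb R),\quad Q_0(y)\ne0.$$
We write $Q_a:=\sum_{i\ge1}a_iQ_i$. We say that $\varphi$ is a *quadratic parametrization* of $\operatorname{bd}F$ at an elliptic point $p$ if it maps a neighbourhood of some point $[y_p]$ diffeomorphically onto a neighbourhood of $p$ in $\operatorname{bd}F$.

In this situation, let $a$ be the inner unit normal at $p$. Changing the signs of all the forms if necessary, we may assume $Q_0(y_p)>0$. The function $a'\varphi-h(a)$ has a nondegenerate local minimum, with value $0$, at $[y_p]$. So $Q_a-h(a)Q_0$ is positive semidefinite, with kernel $\mathbb Ry_p$. Using the $Q_0$-orthogonal complement of $y_p$, we get linear coordinates $(w,z)\in\mathbb R^d\times\mathbb R$ and a quadratic form $q$ such that
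$$Q_a-h(a)Q_0=\|w\|^2,\qquad Q_0=z^2+q(w).\tag{5}$$
Let $t^*:=1/\lambda$ if the largest eigenvalue $\lambda$ of $q$ is positive, and $t^*:=+\infty$ otherwise. For $\|w\|^2<t^*$ put $z(w):=\sqrt{1-q(w)}$. In adapted coordinates we then have
$$\varphi([w,z(w)])=\big(s(w),\|w\|^2\big),\qquad s(w)=e(w)+z(w)\,\ell(w),$$
where $e$ is an even polynomial map of degree at most $2$ and $\ell$ is linear.

**Lemma 6** *If $n$ is odd, then for every polynomial $g$ on $\mathbb R^d$ the function*
$$I_g(t):=\int_{\|w\|^2\le t}g(s(w))\det Ds(w)\,dw$$
*is a polynomial of degree at most $d+\deg g$ on $[0,t^*[$.*

**Proof:** We have
$$Ds=De+z\,D\ell-\frac{\ell\,(\nabla q)'}{2z},$$
and the last matrix has rank at most one. Hence the integrand equals $R(w,z(w))$, where $R(w,z)$ is a polynomial in $w$, $z$ and $z^{-1}$ in which no power of $z$ below $z^{-1}$ occurs. Its total degree is at most $d+2\deg g$.

The substitution $(w,z)\mapsto(-w,-z)$ preserves $e+z\ell$ and changes the sign of the above matrix. As $d$ is even, $R(-w,z)=R(w,-z)$. Therefore the even part of the integrand, as a function of $w$, contains only even nonnegative powers of $z$. Since $z^2=1-q(w)$, it is an even polynomial in $w$ of degree at most $d+2\deg g$.

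The odd part of the integrand has integral zero. A monomial of even degree $j$ contributes a multiple of $t^{(d+j)/2}$, and $(d+j)/2$ is an integer. □

**Corollary 7** *Let $n$ be odd.*

*(i) If $\operatorname{bd}F$ has a quadratic parametrization at an elliptic point $p$, then $F$ is locally polynomially integrable at $p$.*

*(ii) If $F$ is unbounded, and every boundary point is elliptic and admits a quadratic parametrization, then $F$ is polynomially integrable.*

**Proof:** (i) For small $t$, the map $s$ is a diffeomorphism of the ball $\{\|w\|^2\le t\}$ onto $K_t$. Hence
$$I_g(t)=\pm\int_{K_t}g\,ds,\tag{6}$$
with a sign independent of $g$ and $t$. By continuity, this holds on a common interval of values of $t$ at all boundary points near $p$. Taking $g=1$ and integrating in $t$ proves (i).

(ii) The set $F$ has exposed points, so it contains no lines. Its boundary is analytic. For $a\in\Omega$ and $\alpha>h(a)$, the hyperplane $H_{a,\alpha}$ meets $\operatorname{bd}F$ transversally in a compact set. Thus $V(a,\cdot)$ is analytic on $]h(a),+\infty[$, and (i) shows that it is a polynomial. □

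**Theorem 8** *For odd $n\ge3$, the set $F$ defined by (1) is closed, convex, unbounded and polynomially integrable. Its boundary is analytic and consists of elliptic points. The Zariski closure of this boundary is an irreducible hypersurface of degree exactly $2^{n-1}$.*

**Proof:** Let $\psi(x)$ be the left-hand side of the inequality in (1). It is positively homogeneous of degree one, and $\psi(1,\dots,1)=n$, so $F$ is unbounded. By the Cauchy–Schwarz inequality, $\psi\le0$ on the boundary of the orthant. Hence $F$ is a closed subset of $\mathbb R^n$ contained in the open orthant. There,
$$2\,v'\nabla^2\psi(x)v=\Big(\sum_i\frac{v_i}{\sqrt{x_i}}\Big)^2-\Big(\sum_i\sqrt{x_i}\Big)\Big(\sum_i\frac{v_i^2}{x_i^{3/2}}\Big)\le0,$$
with equality only if $v$ is parallel to $x$. So $F$ is convex. On $\operatorname{bd}F$ we have $x'\nabla\psi(x)=1$. Thus the boundary is analytic, $x$ is not tangent to it, and all its points are elliptic.

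Take $Q_i=y_i^2$ for $i\ge1$, and $Q_0=(\sum_iy_i)^2-(n-1)\|y\|^2$. Then $\varphi$ maps $\{[y]:y_i>0\ \forall i,\ Q_0(y)>0\}$ diffeomorphically onto $\operatorname{bd}F$, with inverse $x\mapsto[\sqrt{x_1},\dots,\sqrt{x_n}]$. By Corollary 7, $F$ is polynomially integrable.

The forms have no common complex zero, so they define a morphism $\mathbb P^d\to\mathbb P^n$. If $[\tilde y]$ and $[y]$ have the same image, then after scaling $\tilde y_i=\pm y_i$ for all $i$, and $(\sum\tilde y_i)^2=(\sum y_i)^2$. For generic $y$ this forces $\tilde y=\pm y$. The morphism is therefore birational onto its image, which has degree $2^d$ by Bézout's theorem. □

**Example 9** *The set $E:=\{x\in\mathbb R^n_+:\sum_i\sqrt{x_i}\ge1\}$ is Motzkin decomposable; its planar version is [10, Example 13]. For odd $n$ it is locally polynomially integrable at every boundary point with positive coordinates: take $Q_i=y_i^2$ and $Q_0=(\sum_iy_i)^2$. The set (1) is the image of $\{x\in E:(n-1)\sum_ix_i<1\}$ under the projective map $x\mapsto x/(1-(n-1)\sum_ix_i)$.*

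## 5 Polynomially integrable sets in $\mathbb R^3$

In this section $n=3$. A *Steiner surface* is a quartic surface in $\mathbb P^3$ that is the image of $\mathbb P^2$ under a map given by four quadratic forms without common zeros. This map is finite and birational, so it is the normalization of the surface. A curve in $\mathbb P^2$ that is mapped birationally has an image of even degree. Hence every line on a Steiner surface lies in its singular locus, and there are only finitely many such lines.

We use two known theorems.

* *Invariant cycle theorem* ([8, Théorème 4.1.1]). Let $X$ be a smooth projective surface, and let $\tau:X\to\mathbb P^1$ be a morphism that is smooth over a nonempty Zariski open set $T$. For $t\in T$, every class in $H^1(\tau^{-1}(t),\mathbb Q)$ invariant under $\pi_1(T,t)$ is the restriction of a class in $H^1(X,\mathbb Q)$.
* *Kronecker–Castelnuovo theorem* ([7]; see also [12]). An irreducible surface in $\mathbb P^3$ with a two-dimensional family of reducible plane sections is either covered by lines or a Steiner surface.

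**Lemma 10** *If a neighbourhood of an elliptic point $p$ in $\operatorname{bd}F$ lies in a quadric or in a Steiner surface $Z$, then $\operatorname{bd}F$ has a quadratic parametrization at $p$. In the second case it is given by the normalization of $Z$.*

**Proof:** A quadric with an elliptic point is nonsingular and contains no real lines. The inverse of the stereographic projection from another of its real points is the required parametrization.

Let $Z$ be a Steiner surface. It is invariant under complex conjugation, being the Zariski closure of a real set. Conjugation lifts to an antiholomorphic involution of the normalization $\mathbb P^2$, which is the standard one in suitable coordinates. After multiplication by a common constant, the four forms are then real.

As in the proof of Theorem 5, $\operatorname{bd}F$ is analytic near $p$. Its complexification is thus a smooth branch of $Z$, invariant under conjugation. This branch corresponds to a real point of $\mathbb P^2$, near which the normalization is an isomorphism onto the branch. □

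**Lemma 11** *Let $F$ be locally polynomially integrable at an elliptic point $p$, and assume that $p$ is a nonsingular point of the surface $Z$ of Theorem 5. Then the section of $Z$ by its tangent plane at $p$ is reducible.*

**Proof:** Use coordinates adapted to the normal at $p$. Let $Z_t$ be the complex affine section of $Z$ at height $t$. For small $t>0$, let $\gamma_t\subset Z_t$ be the oval $\operatorname{bd}K_t$.

Take a smooth projective surface $X$ with a birational morphism onto the projective closure of $Z$. We require this morphism to be an isomorphism over the nonsingular affine points, and $t$ to extend to a morphism $X\to\mathbb P^1$. Let $C_t$ be the fibres, and let $Y_t\subset C_t$ be the part lying over the affine surface. There is a cofinite set $T\subset\mathbb C$ over which the fibres are smooth, the pairs $(C_t,Y_t)$ form a topologically locally trivial family, and $Y_t$ is the normalization of $Z_t$. Fix a small $t>0$; it belongs to $T$.

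*Polynomial 1-forms in $s_1,s_2$ span $H^1(Y_t,\mathbb C)$.* The conductor of $Y_t\to Z_t$ is an ideal of regular functions on $Y_t$. It has finitely many zeros and consists of restrictions of polynomials. Moreover, $ds_1$ and $ds_2$ generate the regular 1-forms outside a finite set. So every regular 1-form vanishing to sufficiently high order on a certain finite set is polynomial. Since $Y_t$ is smooth and affine, every cohomology class is represented by a regular 1-form. The required vanishing is achieved by adding the differential of a regular function with prescribed jets.

*The oval is null-homologous in $C_t$.* By Green's formula and Lemma 3, the integral of a polynomial 1-form over $\gamma_t$ is a polynomial in $t$. It is therefore unchanged by analytic continuation along loops in $T$. By the previous paragraph, the class of $\gamma_t$ is invariant under $\pi_1(T,t)$ in $H_1(Y_t,\mathbb Q)$, hence also in $H_1(C_t,\mathbb Q)$. By the invariant cycle theorem, its Poincaré dual is the restriction of a real class on $X$. This class is represented by $\theta+\bar\theta$ for some holomorphic 1-form $\theta$ on $X$. The oval bounds a disc in $X$, namely a piece of $\operatorname{bd}F$. Hence
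$$0=\int_{\gamma_t}\bar\theta=\pm\int_{C_t}(\theta+\bar\theta)\wedge\bar\theta=\pm\int_{C_t}\theta\wedge\bar\theta.$$
Thus $\theta$ restricts to zero on $C_t$, and $[\gamma_t]=0$ in $H_1(C_t,\mathbb Q)$.

*Conclusion.* Near $p$ the surface $Z$ has holomorphic coordinates $(u,v)$ in which $t=uv$ and $\gamma_t=\{|u|=\sqrt t,\ v=\bar u\}$. Suppose that the branches $u=0$ and $v=0$ belong to the same irreducible component of $Z_0$. Then they can be joined within this component by a path that avoids a smaller neighbourhood of $p$, the singular points of $Z$ and the critical points of $t$. For small $t$, this path deforms into $Z_t$, and it can be closed up through the annulus $uv=t$. The resulting loop has intersection number $\pm1$ with $\gamma_t$, a contradiction. □

**Theorem 12** *A set $F\subset\mathbb R^3$ is locally polynomially integrable at an elliptic point $p$ if and only if a neighbourhood of $p$ in $\operatorname{bd}F$ lies in a quadric or in a Steiner surface.*

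**Proof:** The "if" part follows from Lemma 10 and Corollary 7.

For the converse, Lemma 11 applies at all boundary points near $p$ that are nonsingular points of $Z$. As the curvature is positive, their tangent planes are Zariski dense in a two-dimensional family. By the Kronecker–Castelnuovo theorem, $Z$ is a Steiner surface or is covered by lines.

In the latter case, a line of $Z$ through one of these elliptic points cannot be real, so its conjugate is a second line through the point. Thus two lines of $Z$ pass through a general point. The only irreducible surfaces with this property are planes and quadrics, and $Z$ is not a plane. □

We now turn to the global problem, with no regularity assumption.

**Lemma 13** *Let $F\subset\mathbb R^3$ be polynomially integrable and not a translate of a cone. Then each $a\in\Omega$ is an inner normal at exactly one boundary point, and this point is elliptic. Every other boundary point lies on a halfline contained in $\operatorname{bd}F$.*

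**Proof:** Let $P(a,\alpha)$ be the polynomial in $\alpha$ that represents $V(a,\alpha)$. By Lemma 3, it is $C^\infty$ in $a$. The number $\|a\|\,\partial_\alpha P(a,h(a))$ is the area of the face of $F$ exposed by $a$. It vanishes outside countably many directions, hence everywhere by continuity. So
$$V(a,h(a)+t)=c_2(a)t^2+c_3(a)t^3,\qquad c_2(a)\ge0.$$

Let $x_0$ be a point of that face. The sets $(F-x_0)/t$ decrease to $0^+F$ as $t\to\infty$, so $c_3(a)$ is the volume of $0^+F\cap H^-_{a,1}$. If $c_2(a)=0$, then $F$ and its subset $x_0+0^+F$ have truncations of equal volume. They would then coincide, contrary to the hypothesis. Thus $c_2>0$ on $\Omega$, and $h(a)$ is a simple root of $\partial_\alpha P(a,\cdot)$. By the implicit function theorem, $h$ is $C^\infty$. In particular, the face is a single point.

In adapted coordinates, $u(\xi):=\max\{\xi's-t:(s,t)\in F\}$ is smooth and convex near $0$, with $u(0)=0$ and $\nabla u(0)=0$. Suppose that its Hessian at $0$ is singular, say with the first coordinate vector in its kernel. Then for $(s,t)\in F$ and small $|r|$,
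$$rs_1\le t+C|r|^3,\qquad rs_2\le t+Cr^2.$$
This gives $s_1=O(t^{2/3})$ and $s_2=O(t^{1/2})$. Hence $V(a,h(a)+t)=O(t^{13/6})$, contradicting $c_2(a)>0$. So the Hessian is positive definite. Near the origin, $\operatorname{bd}F$ is then the graph of the Legendre transform of $u$, and the origin is elliptic.

Any other boundary point $x$ has an inner normal $a\in(0^+F)^\circ\setminus\Omega$. By [10, Lemma 10], $a'v=0$ for some nonzero $v\in0^+F$. Then $x+\mathbb R_+v\subset\operatorname{bd}F$. □

**Lemma 14** *Under the assumptions of Lemma 13, $\operatorname{bd}F$ contains no halfline.*

**Proof:** By Lemma 13 and Theorems 5 and 12, $\operatorname{bd}F$ lies in a quadric without real lines or in a Steiner surface $Z$. We need only consider the second case. Let $\varphi$ be the real normalization given by Lemma 10.

Suppose that $\operatorname{bd}F$ contains a halfline. Since $Z$ contains finitely many lines, the nonelliptic boundary points form a finite union of closed halflines, with endpoints $x_1,\dots,x_k$. For a unit vector $a\in\Omega$ put
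$$t_1:=\min_ja'x_j-h(a)>0.$$
Define $t^*$ as in Section 4, at the point with normal $a$. For $0<t<t^*$, the set $\Gamma_t:=\{[w,z(w)]:\|w\|^2=t\}$ is a nonsingular real conic. Its interior is $N_t:=\{[w,z(w)]:\|w\|^2<t\}$. Let $N$ be the union of the open sets $N_t$.

*Step 1: for all but finitely many $t\in\,]0,t^*[$, $\varphi$ maps $\Gamma_t$ bijectively onto $\operatorname{bd}K_t\times\{t\}$.* Both sides of (6) are polynomials in $t$, so (6) holds on all of $]0,t^*[$. By Stokes' theorem, the parametrized curve $\varphi|_{\Gamma_t}$ and the suitably oriented curve $\operatorname{bd}K_t$ give the same integral to every polynomial 1-form, hence to every continuous one.

Since $\varphi$ is birational, it is injective on $\Gamma_t$ outside a finite set, except for finitely many $t$. For the remaining $t$ there is no cancellation between arcs, so the two curves have the same image. A point with two preimages would be the common endpoint of four otherwise disjoint arcs of this image, which is impossible on a convex curve. This proves Step 1. By continuity, $\varphi(N)\subset\operatorname{bd}F$.

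*Step 2: $t^*>t_1$ for some $a$.* Suppose first that $t^*<t_1$. Let $w^*$ be an eigenvector for the largest eigenvalue of $q$, with $q(w^*)=1$. By (5), the point $y^*=[w^*,0]$ lies in the closure of $N$ and in the kernel of $Q_a-(h(a)+t^*)Q_0$. So it is a critical point of $a'\varphi$.

Its image is a boundary point of height $t^*<t_1$, hence elliptic. Since $\varphi(N)\subset\operatorname{bd}F$, the branch of $Z$ corresponding to $y^*$ is the smooth branch given by $\operatorname{bd}F$. So $\varphi$ is an immersion at $y^*$. Then $a$ is normal to $\operatorname{bd}F$ at a point of positive height, which is absurd. Thus $t^*\ge t_1$ for every $a$.

Suppose that equality always holds. Then, for some $j$, the nonzero cubic form $\det(Q_a-\alpha Q_0)$ vanishes at $\alpha=a'x_j$ for an open set of vectors $a$. It is therefore divisible by $\alpha-a'x_j$. It also vanishes at $\alpha=h(a)<a'x_j$. So the tangent planes of $Z$ satisfy a quadratic equation. By biduality, $Z$ is a quadric, a contradiction.

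*Step 3.* Take $a$ with $t^*>t_1$. By Step 1, $\varphi(N)$ contains infinitely many points of one of the halflines. Let $b'x\ge\beta$ be a supporting inequality of $F$ that holds with equality on this halfline. The corresponding face lies in $Z$, so it is one-dimensional.

The form $Q_b-\beta Q_0$ is nonnegative on the open set $N$ and has infinitely many zeros there. These zeros belong to its kernel, so the form vanishes on a projective line that meets $N$. For all sufficiently large $t<t^*$, this line meets $N_t$, and therefore meets $\Gamma_t$ in two points. Both are mapped to the unique point of the face at height $t$. This contradicts Step 1. □

**Theorem 15** *Let $F\subset\mathbb R^3$ be an unbounded closed convex set with nonempty interior and without lines. Then $F$ is polynomially integrable if and only if one of the following statements holds:*

*(i) $F$ is a translate of a cone.*

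*(ii) $\operatorname{bd}F$ is an elliptic paraboloid or one sheet of a two-sheeted hyperboloid.*

*(iii) $\operatorname{bd}F$ consists of elliptic points and lies in a Steiner surface.*

**Proof:** In case (i), the volume of a compact truncation is proportional to the cube of its height. Cases (ii) and (iii) are covered by Lemma 10 and Corollary 7.

Conversely, let $F$ be polynomially integrable and not a translate of a cone. By Lemmas 13 and 14, all its boundary points are elliptic. By Theorems 5 and 12, its boundary lies in a quadric or in a Steiner surface. As $F$ is unbounded, the first alternative gives (ii), and the second is (iii). □

Case (iii) does occur. By Theorem 8, an example is
$$F=\big\{x\in\mathbb R^3_+:\ 2\big(\sqrt{x_1x_2}+\sqrt{x_2x_3}+\sqrt{x_3x_1}\big)\ge1+x_1+x_2+x_3\big\}.$$

## References

[1] M. Agranovsky, On polynomially integrable domains in Euclidean spaces, in: Complex Analysis and Dynamical Systems, Trends Math., Birkhäuser, Cham, 2018, pp. 1-21.

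[2] M. Agranovsky, Locally polynomially integrable surfaces and finite stationary phase expansions, J. Anal. Math. 141 (2020) 23-47.

[3] V.I. Arnold, Arnold's Problems, Springer, Berlin, 2004.

[4] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[5] J. Boman, A hypersurface containing the support of a Radon transform must be an ellipsoid. I: The symmetric case, J. Geom. Anal. 31 (2021) 2726-2741.

[6] E. Bombieri, J. Pila, The number of integral points on arcs and ovals, Duke Math. J. 59 (1989) 337-357.

[7] G. Castelnuovo, Sulle superficie algebriche che ammettono un sistema doppiamente infinito di sezioni piane riduttibili, Rend. R. Accad. Lincei (5) 3 (1894) 22-25.

[8] P. Deligne, Théorie de Hodge, II, Publ. Math. IHÉS 40 (1971) 5-57.

[9] D. Dörfler, A. Löhne, Convex sets approximable as the sum of a compact set and a cone, arXiv:2401.09026, 2024.

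[10] M.A. Goberna, A. Iusem, J.E. Martínez-Legaz, M.I. Todorov, Motzkin decomposition of closed convex sets via truncation, J. Math. Anal. Appl. 400 (2013) 35-47.

[11] A. Koldobsky, A. Merkurjev, V. Yaskin, On polynomially integrable convex bodies, Adv. Math. 320 (2017) 876-886.

[12] E. Mezzetti, D. Portelli, A tour through some classical theorems on algebraic surfaces, An. Ştiinţ. Univ. Ovidius Constanţa Ser. Mat. 5 (1997) 51-78.

[13] R. Schneider, Convex Bodies: The Brunn-Minkowski Theory, 2nd ed., Cambridge Univ. Press, Cambridge, 2014.

[14] V. Soltan, On M-decomposable sets, J. Math. Anal. Appl. 485 (2020) 123816.

[15] V.A. Vassiliev, Applied Picard-Lefschetz Theory, Amer. Math. Soc., Providence, 2002.

[16] V.A. Vassiliev, Newton's lemma XXVIII on integrable ovals in higher dimensions and reflection groups, Bull. Lond. Math. Soc. 47 (2015) 290-300.

[17] V.A. Vassiliev, New examples of algebraically integrable bodies, Math. Notes 106 (2019) 894-898.
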